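# Sharp query bounds for blind error estimation of CUR approximations

Claude

*Autonomous unpublished manuscript*

## Abstract

A CUR approximation can be formed from a few rows and columns of a matrix, but its error depends on the entries that were never read. Lazzarino, Pearce and Pritchard showed that estimating the squared Frobenius error within a factor $\delta$, with probability $\pi>1/2$, requires at least $(2\pi-1)d$ of the $d$ unused columns in the worst case. We determine the sharp form of this bound. For $\delta\ge\sqrt2$, exactly $\lceil\pi d\rceil$ columns are necessary and sufficient. For every $\delta>1$ and $\pi\ge2/3$, the optimal number is $\pi^{1/K}d$, where $K=\lceil1/(\delta^2-1)\rceil$, up to an explicit second-order term. For every $\pi>1/2$, the fraction of columns that can be left unread is asymptotic to $(\delta^2-1)\ln(1/\pi)$ as $d\to\infty$ and then $\delta\to1$. The lower bound extends to adaptive row and entry queries, and holds in every neighborhood of a matrix that the approximation reproduces exactly. Finally, for $n\times n$ positive semidefinite matrices with known diagonal, we estimate the error of any rank-$r$ CUR approximation within a factor $1+\varepsilon$ from $O(r+\sqrt n/\varepsilon)$ columns, and show that the second term is optimal.

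## 1 Introduction

Low-rank approximations are often needed for matrices whose entries must be measured or computed one at a time. The CUR decomposition [9, 14] suits this situation because it is assembled from a small set of rows and columns. Its user must then decide whether the result is accurate enough. When products with the matrix are available, the norm of the residual can be estimated by sketching, at a cost that is well understood [12, 15]. When only entries or columns can be read, the problem is much harder.

Lazzarino, Pearce and Pritchard [11], motivated by spectro-microscopy, call this problem *blind* error estimation. They propose a Horvitz–Thompson estimator that samples extra columns of the residual, and they prove a limit on all column-based estimators. If $d$ columns might hide a large entry, then a factor-$\delta$ estimate with success probability $\pi$ needs at least $(2\pi-1)d$ of them [11, Theorem 3]. To our knowledge this is the strongest bound available for the problem. It has no matching upper bound, it vanishes as $\pi\to1/2$, and it does not depend on $\delta$. For instance, it leaves open whether a third of the columns could give one percent accuracy with probability $2/3$.

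Hidden entries are a familiar obstruction to sublinear matrix algorithms; see, e.g., [13]. The estimation of averages and sums from samples has also been studied in several access models [2, 4]. Those results give orders of growth. Here the order is already known to be linear, and the question is what fraction of the matrix must be read.

We answer this question exactly for $\delta\ge\sqrt2$, and with the sharp leading constant as $\delta\to1$ or $\pi\to1$. In the example above, the required fraction is about $99.2\%$. The lower bound hides a random number of entries, with a distribution under which guessing the number of unseen entries gives no advantage. The upper bound uses a rescaled sample sum, analyzed through matchings in hypergraphs. We then consider prior information, which [11] suggests as a way around the worst case. Approximate column norms or singular values do not help. In contrast, the exact diagonal of a positive semidefinite matrix reduces the cost from order $n$ to order $\sqrt n$ at fixed rank and accuracy.

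## 2 Preliminaries

We first fix the notation and the access model.

### 2.1 Notation

Matrices and vectors are written in bold and have entries in $\mathbb F\in\{\mathbb R,\mathbb C\}$. We write $\mathbf M^*$, $\mathbf M^\dagger$ and $\|\mathbf M\|_F$ for the adjoint, pseudoinverse and Frobenius norm, and $\mathbf e_j$ for the $j$th coordinate vector. We abbreviate positive semidefinite to psd and denote the psd order by $\preceq$.

### 2.2 The CUR Decomposition

Let $\mathbf A\in\mathbb F^{m\times n}$. Fix row indices $\mathcal I$ and column indices $\mathcal J$ with $1\le|\mathcal I|<m$ and $1\le|\mathcal J|=r<n$, and put $d=n-r$. The skeletons $\mathbf A(\mathcal I,:)$ and $\mathbf A(:,\mathcal J)$ determine

$$\mathbf A_{\rm CUR}=\mathbf A(:,\mathcal J)\,\mathbf A(\mathcal I,\mathcal J)^\dagger\,\mathbf A(\mathcal I,:).$$

We write

$$\mathbf E=\mathbf A-\mathbf A_{\rm CUR},\qquad z_j=\|\mathbf E\mathbf e_j\|_2^2,\qquad \mathcal E=\|\mathbf E\|_F^2=\sum_{j=1}^n z_j .$$

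Reading column $j$ of $\mathbf A$ reveals $z_j$.

### 2.3 Blind Estimators

A *blind estimator with budget $q$* receives the skeletons, reads at most $q$ further columns, and returns a real number $y$. It may be randomized and adaptive, and its computation is unrestricted. As in [11], $y$ is a *$\delta$-approximation* if $\mathcal E/\delta\le y\le\delta\mathcal E$. In that case we say that the estimator succeeds.

We denote by $q_*(\delta,\pi)$ the smallest budget for which some estimator succeeds with probability at least $\pi$ on every $\mathbf A\in\mathbb F^{m\times n}$.

## 3 The Single-Entry Lower Bound

Before turning to general matrices, we determine how much the construction of [11] can give. It consists of matrices $\mathbf A^{(0)},\dots,\mathbf A^{(d)}$ with common skeletons. The matrix $\mathbf A^{(j)}$ differs from $\mathbf A^{(0)}$ in one entry of the $j$th candidate column. All $\mathbf A^{(j)}$ with $j\ge1$ have the same error, and no number is a $\delta$-approximation of both this error and that of $\mathbf A^{(0)}$.

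**Proposition 1.** *On this family, success probability $\pi\in(1/2,1)$ is achievable with budget $q\le d$ if and only if $q\ge(2\pi-1)d/\pi$.*

*Proof.* Put $p=1-q/d$, and let $a$ be the success probability on $\mathbf A^{(0)}$. By averaging, there is a $j$ such that, with probability at least $ap$, the run on $\mathbf A^{(0)}$ succeeds without reading candidate $j$. The same random choices give the same output on $\mathbf A^{(j)}$, where it is wrong. Hence $\pi\le\min\{a,1-ap\}\le1/(1+p)$, which rearranges to the stated bound.

Conversely, read a uniform set of $q$ candidates. If the entry is found, answer correctly. Otherwise return the error of $\mathbf A^{(0)}$ with probability $1/(1+p)$, and the other value with the remaining probability. The success probability is $1/(1+p)$ on $\mathbf A^{(0)}$ and $1-p+p^2/(1+p)=1/(1+p)$ on each $\mathbf A^{(j)}$. ∎

Thus the bound of [11] improves by a factor $1/\pi$ under its own hypotheses. Any further improvement, and any dependence on $\delta$, requires different inputs.

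## 4 Optimal blind error estimation

The accuracy $\delta$ enters through the number of equal hidden entries that a $\delta$-approximation must count exactly. This number, and a slightly smaller exponent used in the lower bound, are

$$K=\left\lceil\frac1{\delta^2-1}\right\rceil,\qquad \kappa=\max\left\{1,\;K-\frac{1-\pi}{2\pi-1}\right\}.$$

Our main result is the following.

**Theorem 1.** *Let $\delta>1$ and $\pi\in(1/2,1)$.*

1. *For every $d$, we have $q_*(\delta,\pi)\ge\pi^{1/\kappa}d$.*
2. *If $\delta\ge\sqrt2$, then $q_*(\delta,\pi)=\lceil\pi d\rceil$.*
3. *If $\pi\ge2/3$, then $q_*(\delta,\pi)\le\lceil\pi^{1/K}d\rceil+1$.*
4. *For fixed $\delta$ and $\pi$, we have $q_*(\delta,\pi)\le(\pi^{1/(K+1)}+o(1))\,d$ as $d\to\infty$.*

Since $\pi^{1/\kappa}\ge\pi>2\pi-1$, part 1 improves the worst-case bound of [11] for all $\delta$ and $\pi$. We prove it in Section 4.1 and the remaining parts in Section 4.2.

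### 4.1 Worst-case

We prove the lower bound for entry queries, and for inputs arbitrarily close to a given matrix. Let $\mathbf L$ satisfy $\mathbf L_{\rm CUR}=\mathbf L$. This holds whenever $\operatorname{rank}\mathbf L=\operatorname{rank}\mathbf L(\mathcal I,\mathcal J)$. Let $\mathcal T$ be a set of $N\ge1$ positions outside the skeleton rows and columns. For $\eta>0$, define

$$\mathcal A(\mathbf L,\mathcal T,\eta)=\{\mathbf L+\mathbf H:\ \mathbf H\text{ is entrywise nonnegative, supported on }\mathcal T,\ \|\mathbf H\|_F\le\eta\}.$$

Every member of this family has CUR approximation $\mathbf L$ and residual $\mathbf H$.

**Theorem 2.** *Let $\delta>1$ and $\pi\in(1/2,1)$. Suppose that a randomized, adaptive algorithm knows $\mathbf L$, $\mathcal T$ and $\eta$, reads at most $Q$ entries in $\mathcal T$, and succeeds with probability at least $\pi$ on every matrix in $\mathcal A(\mathbf L,\mathcal T,\eta)$. Then $Q\ge\pi^{1/\kappa}N$.*

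*Proof.* We may assume that $Q<N$. By adding unused queries, we may also assume that exactly $Q$ distinct positions of $\mathcal T$ are read. Put

$$f=\frac QN,\qquad x=\frac1{1-f},\qquad G(u)=\sum_{k=1}^K\frac{u^k}{k!}.$$

We first show that

$$\pi\,G(x)\le G(fx).\tag{1}$$

Fix $0<h\le\eta^2/K$. For $1\le k\le K$, define an input distribution $\mathcal D_k$ as follows. Place $k$ tokens independently and uniformly on $\mathcal T$, and add $\sqrt{ch}$ to each entry of $\mathbf L$ that receives $c$ tokens. The resulting matrix lies in $\mathcal A(\mathbf L,\mathcal T,\eta)$ and has $\mathcal E=kh$.

For $k\le K-1$ we have $k<1/(\delta^2-1)$, that is, $\delta k<(k+1)/\delta$. The intervals $[kh/\delta,\delta kh]$, $1\le k\le K$, are therefore disjoint. A given output is correct for at most one $k$.

Fix the random choices of the algorithm. The token counts $\mathbf c=(c_1,\dots,c_Q)$ at its successive queries determine the positions it reads and its output. Let $i=c_1+\dots+c_Q$. Under $\mathcal D_k$, the probability of observing $\mathbf c$ is zero if $i>k$, and otherwise it is

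$$\mathbb P_k(\mathbf c)=\frac{k!}{(k-i)!\,c_1!\cdots c_Q!}\,N^{-i}(1-f)^{k-i}.$$

In both cases,

$$\frac{x^k}{k!}\,\mathbb P_k(\mathbf c)\le\frac{(x/N)^i}{c_1!\cdots c_Q!}.\tag{2}$$

Multiply the success probability under $\mathcal D_k$ by $x^k/k!$ and sum over $k$. Each $\mathbf c$ contributes for at most one $k$, so it contributes at most the right side of (2). By the multinomial theorem, the vectors with sum $i$ contribute at most $(fx)^i/i!$ in total. Those with $1\le i\le K$ therefore contribute at most $G(fx)$.

On $\mathbf c=\mathbf 0$, the algorithm returns its output $y_0$ on $\mathbf L$, which does not depend on $h$. This vector contributes at most $1$, and only if $0<y_0\le\delta Kh$. Averaging over the random choices gives

$$\pi\,G(x)\le G(fx)+\mathbb P(0<y_0\le\delta Kh).$$

The last term tends to zero as $h\downarrow0$. This proves (1), and in particular $f>0$.

We now solve (1) for $f$. Put $t=fx=f/(1-f)$. Let $Y$ take the value $k\in\{1,\dots,K\}$ with probability $t^k/(k!\,G(t))$, and let $\mu=\mathbb E[Y]\ge1$. By (1) and Jensen's inequality,

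$$\frac1\pi\ge\frac{G(x)}{G(t)}=\mathbb E[f^{-Y}]\ge f^{-\mu}.\tag{3}$$

It remains to show that $\mu\ge\kappa$. Bernoulli's inequality and (3) give

$$\frac\mu t=\mu\left(\frac1f-1\right)\le f^{-\mu}-1\le\frac{1-\pi}\pi.\tag{4}$$

Next we use a moment calculation familiar from Erlang's loss model. For $1\le k<K$ we have $t\,\mathbb P(Y=k)=(k+1)\mathbb P(Y=k+1)$. Hence

$$t(K-\mu)=\sum_{k=2}^Kk(K+1-k)\,\mathbb P(Y=k)\le\mathbb E[Y(K+1-Y)]\le\mu(K+1-\mu),$$

where the last step uses $\mathbb E[Y^2]\ge\mu^2$. Together with (4), this yields

$$K-\mu\le\frac{1-\pi}{\pi}\,(K-\mu+1),$$

and so $K-\mu\le(1-\pi)/(2\pi-1)$. Thus $\mu\ge\kappa$, and (3) gives $f^\kappa\ge f^\mu\ge\pi$. ∎

*Proof of Theorem 1, part 1.* Take for $\mathcal T$ the $d$ positions outside the columns $\mathcal J$ in one row outside $\mathcal I$. Each column query reads at most one of them, so Theorem 2 applies with $N=d$ and $Q=q$. ∎

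**Rows and entries.** Let $\mathcal T$ contain all $N=(m-|\mathcal I|)d$ positions outside the skeletons. Then any estimator must read a fraction $\pi^{1/\kappa}$ of these entries, in whatever pattern it chooses them. If $m-|\mathcal I|\ge d$, a row or column contains at most $N/d$ of them, so part 1 also holds when both rows and columns may be queried. The proofs in Section 4.2 apply equally to squared entries of $\mathbf E$. Hence all of Theorem 1 holds for entry queries, with $N$ in place of $d$.

**Prior information.** The radius $\eta$ in Theorem 2 is arbitrary. The bound therefore persists if the estimator is told the row norms, column norms and singular values of $\mathbf A$ up to any fixed positive additive tolerance. Indeed, for small $\eta$ the values for $\mathbf L$ are valid for every hard input.

### 4.2 The estimator and its analysis

Choose a set $\mathcal J_q$ of $q$ columns outside $\mathcal J$ uniformly at random, and return

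$$\widehat{\mathcal E}=\delta\sum_{j\in\mathcal J\cup\mathcal J_q}z_j.\tag{5}$$

The sample is the one used in [11], but the unbiased scaling $d/q$ is replaced by $\delta$. This is the largest scaling for which the estimate can never exceed $\delta\mathcal E$.

Put $s=d-q$ and $\theta=1-\delta^{-2}$. Call a set $\mathcal S$ of columns *heavy* if $\sum_{j\in\mathcal S}z_j>\theta\mathcal E$. The estimator (5) fails exactly when the set of $s$ unread columns is heavy. Moreover,

$$K+1\ge\frac{\delta^2}{\delta^2-1}=\frac1\theta,\tag{6}$$

so there cannot be $K+1$ pairwise disjoint heavy sets. This link between subset sums and hypergraph matchings is classical; see, e.g., [1]. We recall the extremal results that we need.

**Lemma 1** (Erdős–Ko–Rado [7], Frankl [8]). *Let $s,K\ge1$, and let $\mathcal F$ be a family of $s$-subsets of a $d$-set with no $K+1$ pairwise disjoint members. If $K=1$ and $d\ge2s$, or if $d\ge(2K+1)s-K$, then*

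$$|\mathcal F|\le\binom ds-\binom{d-K}s.$$

Under either condition, (5) succeeds on every matrix with probability at least

$$\binom{d-K}{s}\Big/\binom ds=\prod_{i=0}^{K-1}\left(1-\frac s{d-i}\right).\tag{7}$$

*Proof of Theorem 1, parts 2 and 3.* A budget $q\ge d$ always suffices, so in each part we may assume that $s\ge1$.

If $\delta\ge\sqrt2$, then $K=\kappa=1$. For $q=\lceil\pi d\rceil$ we have $d\ge2s$, and (7) equals $q/d\ge\pi$. Part 1 gives the matching lower bound.

Now let $\pi\ge2/3$, $q=\lceil\pi^{1/K}d\rceil+1$ and $\beta=1-\pi^{1/K}$. Since $(1+\frac1{2K})^K\ge\frac32\ge\frac1\pi$, we have $\beta\le1/(2K+1)$. Consequently,

$$1\le s\le\beta d-1\le\beta(d-K).$$

In particular, $d>K$ and $d\ge(2K+1)s$, so Lemma 1 applies. Each factor in (7) is at least $1-\beta$, and the product is at least $\pi$. ∎

For $1/2<\pi<2/3$, the condition of Lemma 1 may fail. We use instead a recent sharp form of Feige's inequality.

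**Lemma 2** (Fu, Han, Wang, Yan, Zhang and Zhou [17, Theorem 1.1]). *If $X_1,\dots,X_\ell$ are independent and nonnegative with $\mathbb E[X_i]\le1$, and $a\ge\ell+1$, then*

$$\mathbb P\Big(\sum_iX_i<a\Big)\ge(1-1/a)^\ell.$$

*Proof of Theorem 1, part 4.* The estimator (5) is exact if $\mathcal E=0$, so assume $\mathcal E>0$. Fix $0<\alpha'<\alpha<\theta\ln(1/\pi)$, and put $\ell=\lfloor\alpha d\rfloor$ and $s=\lfloor(1-e^{-\alpha'})d\rfloor$.

Draw $j_1,\dots,j_\ell$ independently and uniformly from the columns outside $\mathcal J$. Let $\mathcal W$ be the set of indices drawn, and let $X_i=dz_{j_i}/\mathcal E$. Since $\alpha<\theta$, Lemma 2 applies with $a=\theta d$ for large $d$. If $\sum_iX_i<\theta d$, then $\mathcal W$ is not heavy. Thus

$$\mathbb P(\mathcal W\text{ is not heavy})\ge\left(1-\frac1{\theta d}\right)^\ell=e^{-\alpha/\theta}+o(1).$$

The size of $\mathcal W$ has mean $(1-e^{-\alpha}+o(1))d$. Its variance is at most $d$, because the events $\{j\in\mathcal W\}$ are pairwise negatively correlated. Hence $|\mathcal W|\ge s$ with probability $1-o(1)$.

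Conditionally on $|\mathcal W|\ge s$, a uniform $s$-subset of $\mathcal W$ is, by symmetry, a uniform $s$-subset of all $d$ columns. It is not heavy if $\mathcal W$ is not heavy. So (5) with $q=d-s$ succeeds with probability at least $e^{-\alpha/\theta}-o(1)$, uniformly in $\mathbf A$. This exceeds $\pi$ for large $d$.

We conclude that $\limsup_{d}q_*/d\le e^{-\alpha'}$. Letting $\alpha'\uparrow\theta\ln(1/\pi)$ gives the bound $\pi^\theta$, which is at most $\pi^{1/(K+1)}$ by (6). ∎

### 4.3 Number of extra columns

We can now compare the upper and lower bounds.

**Corollary 1.** *For all $d$, $\delta>1$ and $\pi\in[2/3,1)$,*

$$\pi^{1/K}d-\frac{9(1-\pi)^2}{K^2}\,d\;\le\;q_*(\delta,\pi)\;\le\;\pi^{1/K}d+2.$$

*For every fixed $\pi\in(1/2,1)$, the upper and lower limits of $1-q_*(\delta,\pi)/d$ as $d\to\infty$ are both asymptotic to $(\delta^2-1)\ln(1/\pi)$ as $\delta\downarrow1$.*

*Proof.* For $\pi\ge2/3$ we have $\ln(1/\pi)\le\frac32(1-\pi)$, $K-\kappa\le3(1-\pi)\le1$ and $\kappa\ge K/2$. Therefore

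$$\pi^{1/K}-\pi^{1/\kappa}\le\ln(1/\pi)\,\frac{K-\kappa}{K\kappa}\le\frac{9(1-\pi)^2}{K^2},$$

and the first claim follows from parts 1 and 3. By parts 1 and 4, both limits lie between $1-\pi^{1/(K+1)}$ and $1-\pi^{1/\kappa}$. As $\delta\downarrow1$, both $K+1$ and $\kappa$ are asymptotic to $1/(\delta^2-1)$. ∎

The table evaluates the bounds on $q_*/d$ for large $d$.

| $\delta$ | $\pi$ | Lower bound of [11] | Theorem 1, lower | Theorem 1, upper |
|---|---|---|---|---|
| 2 | 2/3 | 1/3 | 2/3 | 2/3 |
| 1.1 | 2/3 | 1/3 | 0.9036 | 0.9222 |
| 1.01 | 2/3 | 1/3 | 0.9917 | 0.9920 |
| 1.1 | 0.95 | 0.9 | 0.9896 | 0.9898 |

## 5 Positive semidefinite matrices with known diagonal

Positivity alone does not reduce the number of columns. To see this, take $\mathcal I=\mathcal J=\{1,\dots,r\}$ and $\mathbf L=\operatorname{diag}(\mathbf I_r,\mathbf 0)$ in Theorem 2, and let $\mathcal T$ be the remaining diagonal positions. All the hard inputs are then psd. In this section we assume in addition that the diagonal is known, as it is for normalized kernel matrices.

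The closest earlier result is due to Bhattacharjee, Epperly, Musco and Tian [3], who estimate the Frobenius norm of a psd matrix from $O(n/\varepsilon^2)$ entries. These entries may be spread over all the columns. Moreover, a CUR residual need not be psd when $\mathcal I\ne\mathcal J$.

Our estimator first removes the dominant part of the matrix and then samples, in the spirit of Hutch++ [15]. The removal uses randomly pivoted Cholesky [5], and it serves only to choose the sampling probabilities. To initialize it, we use the following result.

**Lemma 3** (Dolbeault and Chkifa [6, Theorem 1.1, bound (2), with oversampling ratio 4]). *Let $V\subseteq\mathbb C^n$ have dimension $r+1\ge2$. Using only $V$, one can draw a set $\mathcal K$ of at most $4r$ indices and a linear map $\mathbf\Pi$, where $\mathbf\Pi\mathbf g$ depends only on $\mathbf g(\mathcal K)$, such that*

$$\mathbb E\|\mathbf g-\mathbf\Pi\mathbf g\|_2^2\le5\operatorname{dist}(\mathbf g,V)^2\qquad\text{for every }\mathbf g\in\mathbb C^n.$$

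**Algorithm 1.** The inputs are $\mathbf A_{\rm CUR}$, the diagonal of $\mathbf A$, and an integer $\ell\ge1$.

1. Apply Lemma 3 to a subspace $V$ containing the range of $\mathbf A_{\rm CUR}$, and read the columns in $\mathcal K$. Define
$$\mathbf T_0=\mathbf A-\mathbf A(:,\mathcal K)\mathbf A(\mathcal K,\mathcal K)^\dagger\mathbf A(\mathcal K,:),\qquad\tau=\operatorname{tr}\mathbf T_0.$$
If $\tau=0$, then $\mathbf A$ is known; return $\mathcal E$.
2. Draw $\nu$ uniformly from $\{0,\dots,\ell-1\}$. For $i=0,\dots,\nu-1$, draw $j$ with probability $(\mathbf T_i)_{jj}/\operatorname{tr}\mathbf T_i$, read column $j$, and set
$$\mathbf T_{i+1}=\mathbf T_i-\mathbf T_i\mathbf e_j\mathbf e_j^*\mathbf T_i/(\mathbf T_i)_{jj}.$$
If $\mathbf T_i=\mathbf 0$, set $\mathbf T_{i+1}=\mathbf 0$ instead.
3. Put $\mathbf D=(\mathbf A-\mathbf T_\nu)-\mathbf A_{\rm CUR}$ and
$$p_j=\frac{(\mathbf T_0)_{jj}}{2\tau}+\frac{\|\mathbf D\mathbf e_j\|_2^2}{2\|\mathbf D\|_F^2}.$$
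If $\mathbf D=\mathbf 0$, put $p_j=(\mathbf T_0)_{jj}/\tau$ instead.
4. Draw $j_1,\dots,j_\ell$ independently with probabilities $p_j$, read these columns, and return the Hansen–Hurwitz average [10]
$$y=\frac1\ell\sum_{i=1}^\ell\frac{z_{j_i}}{p_{j_i}}.$$

The matrices $\mathbf T_i$ are never formed. The columns already read determine $\mathbf A-\mathbf T_i$, and hence also the diagonal of $\mathbf T_i$ and the matrix $\mathbf D$.

### 5.1 Analysis

The next theorem makes no assumption on the quality of the skeletons.

**Theorem 3.** *Let $\mathbf A\in\mathbb F^{n\times n}$ be psd with known diagonal, let $\mathcal I$ and $\mathcal J$ be arbitrary, and let $0<\varepsilon\le1$. A $(1+\varepsilon)$-approximation of $\mathcal E$ can be computed with probability at least $2/3$ from $O(\min\{n,\,r+\sqrt n/\varepsilon\})$ extra columns.*

*Proof.* Put $\ell=\lceil600\sqrt n/\varepsilon\rceil$. If $4r+2\ell>n$, read the whole matrix. Otherwise run Algorithm 1, which reads at most $4r+2\ell$ columns.

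We first bound $\tau$. The trace of the Schur complement $\mathbf T_0$ is the sum of the squared distances from the rows of $\mathbf A^{1/2}$ to the span of its rows indexed by $\mathcal K$. The rows of $\mathbf\Pi\mathbf A^{1/2}$ lie in this span. Let $\mathbf P$ be the orthogonal projector onto $V^\perp$, so that $\mathbf P\mathbf A_{\rm CUR}=\mathbf 0$. Applying Lemma 3 to each column of $\mathbf A^{1/2}$ gives

$$\mathbb E[\tau]\le\mathbb E\|\mathbf A^{1/2}-\mathbf\Pi\mathbf A^{1/2}\|_F^2\le5\operatorname{tr}(\mathbf P\mathbf A)=5\operatorname{tr}(\mathbf P\mathbf E)\le5\sqrt{n\mathcal E}.$$

By Markov's inequality, $\tau^2\le900\,n\mathcal E$ with probability at least $5/6$. The output is exact if $\tau=0$. From now on we condition on an outcome of step 1 with $0<\tau^2\le900\,n\mathcal E$.

For the analysis, run step 2 up to index $\ell$, independently of $\nu$. We have $\mathbf 0\preceq\mathbf T_{i+1}\preceq\mathbf T_i$. Averaging over the pivot gives the identity, also used in [5],

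$$\mathbf T_i^2=(\operatorname{tr}\mathbf T_i)\;\mathbb E[\mathbf T_i-\mathbf T_{i+1}\mid\mathbf T_i].$$

Since $\operatorname{tr}\mathbf T_i\le\tau$, summing over $i$ yields

$$\mathbb E[\mathbf T_\nu^2]=\frac1\ell\sum_{i=0}^{\ell-1}\mathbb E[\mathbf T_i^2]\preceq\frac\tau\ell\,\mathbf T_0.\tag{8}$$

In particular, $\mathbf D=\mathbf E-\mathbf T_\nu$ satisfies $\mathbb E\|\mathbf D\|_F^2\le2\mathcal E+2\tau^2/\ell$.

If $(\mathbf T_0)_{jj}=0$, then $\mathbf T_\nu\mathbf e_j=\mathbf 0$. Hence $p_j=0$ implies $z_j=0$, and $y$ is unbiased conditionally on steps 1–3. For $p_j>0$, the inequality $z_j\le2\|\mathbf D\mathbf e_j\|_2^2+2(\mathbf T_\nu^2)_{jj}$ gives

$$\frac{z_j}{p_j}\le4\|\mathbf D\|_F^2+4\tau\,\frac{(\mathbf T_\nu^2)_{jj}}{(\mathbf T_0)_{jj}},$$

where $0/0$ is read as $0$. By (8), the right side has expectation at most $8\mathcal E+12\tau^2/\ell$. The numbers $z_j$ are not random, so

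$$\mathbb E[(y-\mathcal E)^2]\le\frac1\ell\,\mathbb E\sum_{j:\,p_j>0}\frac{z_j^2}{p_j}\le\frac{8\mathcal E^2}\ell+\frac{12\tau^2\mathcal E}{\ell^2}\le\frac{10808\,n}{\ell^2}\,\mathcal E^2,$$

using $\ell\le n$. By Chebyshev's inequality, $|y-\mathcal E|\le\varepsilon\mathcal E/2$ with conditional probability at least $5/6$. Such a $y$ is a $(1+\varepsilon)$-approximation, and the total failure probability is at most $1/3$. ∎

### 5.2 Worst-case

To show that the term $\sqrt n/\varepsilon$ is necessary, we plant blocks of ones in an identity matrix. Inputs of this kind were used for entry-query lower bounds in [3, 16].

**Theorem 4.** *Let $\mathcal I=\mathcal J$, $d\ge10^4$ and $0<\varepsilon\le10^{-5}$. Any blind estimator that returns a $(1+\varepsilon)$-approximation with probability at least $1/2$ on every psd matrix with unit diagonal has budget $q=\Omega(\min\{d,\sqrt d/\varepsilon\})$.*

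*Proof.* Take $\mathcal J=\{1,\dots,r\}$. Put $b=\lceil1000\varepsilon\sqrt d\rceil+1$ and $M=\lfloor d/b\rfloor$. Then $2\le b\le0.03\sqrt d$ and $M\ge d/(2b)$.

Start from the identity matrix and fix $M$ disjoint diagonal blocks of size $b$ outside $\mathcal J$. Independently, with probability $1/b$, replace each by a block of ones. The result is psd with unit diagonal, and its skeletons do not depend on these choices. If $Z$ blocks are replaced, then

$$\mathcal E=d+b(b-1)Z.$$

Thus $\mathbb E[\mathcal E]\le2d$ and $\mathbb P(\mathcal E>12d)\le1/6$.

Suppose that $q\le M/2$. Condition on the random choices of the estimator and on its observations, which fixes its output $y$. Each column reveals the type of at most one block. At least $M/2$ blocks are untouched, and their types remain independent. Their contribution $Z'$ to $Z$ is binomial, with variance

$$\sigma^2\ge\frac M{4b}\ge\frac d{8b^2}.$$

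Every point probability of a binomial variable is at most $1/\sigma$. This standard bound follows by Fourier inversion, as its characteristic function has modulus at most $\exp(-\sigma^2(1-\cos u))$. Here it gives $\mathbb P(Z'=k)\le3b/\sqrt d$ for all $k$.

If $\mathcal E\le12d$, success requires $|y-\mathcal E|\le12\varepsilon d$. This holds for at most $1+48\varepsilon d/b^2$ values of $Z'$. The average success probability is therefore at most

$$\frac16+\frac{3b}{\sqrt d}+\frac{144\,\varepsilon\sqrt d}{b}\le\frac16+0.09+0.144<\frac12,$$

a contradiction. Hence $q>M/2\ge d/(4b)\ge d/(4000\varepsilon\sqrt d+8)$. ∎

For $r\le\min\{n/2,\sqrt n/\varepsilon\}$, large $n$ and small $\varepsilon$, Theorems 3 and 4 give the optimal order $\Theta(\min\{n,\sqrt n/\varepsilon\})$. For larger $r$, the cost of Algorithm 1 is within a constant factor of the $r$ columns already used by the approximation.

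## 6 Discussion

We have determined how much of a matrix must be read to estimate its CUR error with a guarantee for every input. At accuracy $\delta\ge\sqrt2$, the required fraction of the unused columns equals the success probability, up to rounding. At high accuracy, only a fraction of about $(\delta^2-1)\ln(1/\pi)$ can be skipped. Uniform, non-adaptive column sampling attains these limits. These are worst-case statements, and they are consistent with the good performance of small samples reported in [11].

Some questions remain. For $\delta<\sqrt2$ we have not found the exact value of $q_*$: Corollary 1 leaves a second-order gap, and for $\pi<2/3$ our upper bound is asymptotic in $d$. The constants in Section 5 have not been optimized, and Algorithm 1 has not been tested numerically. It would also be useful to identify side information for rectangular matrices that is as cheap and effective as the diagonal of a psd matrix.
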